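# The Approximability of Optimal and Private Bagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Learning from Label Proportions (LLP) and Multiple Instance Regression (MIR), an aggregator partitions a dataset into bags and releases one label per bag. Agarwal, Makhija, Saket and Raghuveer asked which partition minimizes the error of downstream regression, and proposed $k$-means heuristics. We give algorithms whose error is within an absolute constant of the best bagging of the given dataset, together with matching or nearly matching NP-hardness. We make no distributional assumption on the features, and require only that no instance has large leverage. For label-differentially private bagging, the approximation threshold is exactly $2$. Under a budget on the number of bags it is exactly $e/(e-1)$. For bags of a prescribed size it lies between $2$ and $2/(1-e^{-2})<2.32$, and this upper bound extends to MIR and to Generalized Linear Models (GLMs). In contrast, $k$-means clustering can have infinite error on isotropic data where the best bagging loses at most a factor of two against no aggregation. Our main tool is a rounding theorem that turns a fractional bagging into disjoint bags and keeps a constant fraction of the information in every direction.

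## 1 Introduction

In learning from aggregate labels, the learner sees every feature vector but only one label for each of a collection of disjoint *bags*. In LLP this *bag-label* is the mean of the labels in the bag. In MIR it is the label of an undisclosed member. Often a trusted *aggregator* chooses the bags, and this choice determines how much the learner can recover.

Three constraints can keep the aggregator from using singletons. A regulation may impose a bag size $k$. A labeling budget may limit the number of bags. Finally, differential privacy may force noise onto each bag-label, which makes small bags uninformative.

Agarwal et al. [1] asked for the bagging that minimizes the error of linear regression under such constraints. They bounded the error of a given bagging from above, derived clustering heuristics from these bounds, and asked for lower bounds. Their bounds do not compare a computed bagging with the best one. For the bag-level loss, we know of no earlier comparison better than the factor $O(k)$ of random bagging.

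We determine how closely the best bagging can be approached in polynomial time.

| Constraint on the aggregator | Achievable ratio | NP-hard below |
|---|---|---|
| Label differential privacy | $2$ | $2$ |
| At most $n/k$ bags | $e/(e-1)$ | $e/(e-1)$ |
| Bags of size $k$ (LLP, MIR, GLMs) | $2/(1-e^{-2})<2.32$ | $2$ |

The ratios do not depend on the bag size, the dimension or the privacy level. There are two difficulties. The error is governed by the worst-served directions, so it is not a sum of costs of bags. Also, the bags that serve different directions compete for the same instances.

**Outline.** Section 1.2 defines the problems and states the results. Section 2 proves the rounding theorem and derives the algorithms. Section 3 proves hardness. Section 4 treats $k$-means and large bags.

### 1.1 Related Work

The efficiency of regression on grouped data was studied by Prais and Aitchison [22], and Mitchell [20] proposed $k$-means for pooling biospecimens. For LLP, Busa-Fekete et al. [5] analyse random bags and Chen et al. [8] analyse bags that share feature values. Javanmard et al. [13] show that an upper bound on the error of the instance-level loss is minimized by a one-dimensional clustering, and propose an adaptive heuristic. The closest work is [1], which treats the bag-level loss, MIR and privacy. Boedihardjo et al. [4] and Jain et al. [12] bound the covariance lost by aggregation, additively and in Frobenius norm. These works do not give an approximation ratio for the regression error.

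Our objective is the A-criterion of experimental design. Rounding algorithms for it are known under cardinality and knapsack constraints [2, 16, 21]. Under general partition constraints it has no reasonable approximation [3]. In our problem the experiments are sets of instances, and they must be disjoint. Kernel clustering [14] maximizes a related scalar objective over a fixed number of clusters of unrestricted size.

We use several known ideas. Our relaxation has the constraints of the cluster LP [6], and the first step of our rounding is the correlated sampling of Kleinberg and Tardos [15]. We add a step that repairs the sampled bags, and an analysis in the Loewner order. Our hardness proof starts from Feige's coverage construction [9], in the form used by Feige, Lovász and Tetali [10]. The ratio $\sqrt k$ in Theorem 7 parallels guarantees for sparse PCA [7].

### 1.2 Our Results

The dataset is an $n\times d$ matrix $X$ of rank $d$ with rows $x_i$. The labels are $y_i=x_i^T\theta^*+\gamma_i$, where the $\gamma_i$ are independent with mean $0$ and variance $\sigma^2$. A *bagging* $\mathcal B$ is a partition of $[n]$, chosen without seeing the labels. We write $s_B=\sum_{i\in B}x_i$. The *leverage* of the dataset is
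$$\ell=\max_i x_i^T(X^TX)^{-1}x_i .$$
For example, Gaussian features have $\ell=O((d+\log n)/n)$ with high probability.

In LLP the aggregator releases $Y_B=\sum_{i\in B}y_i$ for each bag, plus independent centered noise of variance $\kappa\sigma^2$. We take $\kappa=0$ except when discussing privacy.

**Definition 1 (Bag-level loss).** The estimator $\hat\theta$ minimizes $\sum_{B\in\mathcal B}(Y_B-s_B^T\theta)^2/(\kappa+|B|)$.

For bags of equal size this is the estimator of [1]. In general it is the best linear unbiased estimator, and $\mathbb E\|\hat\theta-\theta^*\|_2^2=\sigma^2\,\mathrm{err}(\mathcal B)$, where
$$\mathrm{err}(\mathcal B)=\operatorname{tr}\big(M(\mathcal B)^{-1}\big),\qquad M(\mathcal B)=\sum_{B\in\mathcal B}\frac{s_Bs_B^T}{\kappa+|B|}. \tag{1}$$
We call $M(\mathcal B)$ the *information*, and set $\mathrm{err}=\infty$ if it is singular. $OPT$ is the least value of $\mathrm{err}$ over feasible baggings.

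**Definition 2.** Consider a bagging problem with a parameter, $k$ or $\kappa$.

- It is *$r$-approximable* if, for each fixed parameter and $\varepsilon>0$, there are $c>0$ and a randomized polynomial-time algorithm with the following guarantee. On every $X$ with $\ell\log(2d)\le c$, with probability at least $1/2$, it outputs a feasible bagging with $\mathrm{err}\le(r+\varepsilon)OPT$.
- It is *hard below $r$* if, for each $\varepsilon>0$, there is a fixed parameter for which approximating $OPT$ within $r-\varepsilon$ is NP-hard. This must hold for every $c>0$, even on datasets with $X^TX\propto I$ and $\ell\log(2d)\le c$.

Since $\mathrm{err}$ can be computed, repetition raises the success probability.

#### 1.2.1 LLP, Bag-level loss

**Theorem 1.** *Bagging with bags of size exactly $k$ (where $k$ divides $n$), and bagging with bags of size at least $k$, are both $\frac{2}{1-e^{-2}}$-approximable and hard below $2$.*

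The running time is $n^{O(k)}$. For size exactly $k$ and $\varepsilon\le1$, the leverage condition is
$$k^3\,\ell\log(2d)\le c_0\,\varepsilon^3 \tag{2}$$
for an absolute constant $c_0$. A condition of the same form underlies the analysis of random bagging in [1].

The benchmark $OPT$ cannot be improved by adaptivity or by another estimator.

**Proposition 2.** *Let the $\gamma_i$ be Gaussian. Suppose a procedure builds a feasible bagging one bag at a time, using $X$ and the bag-labels seen so far, and then outputs any estimate $\hat\theta$. Then $\sup_{\theta^*}\mathbb E\|\hat\theta-\theta^*\|_2^2\ge\sigma^2\,OPT$.*

#### 1.2.2 Privacy

A mechanism is $\epsilon_0$-label-DP if changing one label changes the probability of any set of outputs by a factor of at most $e^{\epsilon_0}$. Suppose the labels lie in an interval of length $\Delta$. Adding Laplace noise of scale $\Delta/\epsilon_0$ to each bag sum is then $\epsilon_0$-label-DP, and gives $\kappa=2\Delta^2/(\epsilon_0\sigma)^2$.

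For bags of equal size, $\kappa$ only rescales (1), so Theorem 1 applies. However, privacy now holds for bags of any size, and the aggregator may choose the sizes too. We call the problem of minimizing (1) over all partitions *private bagging*.

**Theorem 3.** *Private bagging is $2$-approximable and hard below $2$.*

The running time is $n^{O(1+\kappa/\varepsilon)}$.

#### 1.2.3 Labeling budget

**Theorem 4.** *Bagging with at most $n/k$ bags of arbitrary sizes (where $k$ divides $n$) is $\frac e{e-1}$-approximable and hard below $\frac e{e-1}$.*

The running time is $n^{O(k/\varepsilon)}$.

#### 1.2.4 MIR and GLMs

In these models the information in a bag depends on the scores $\tilde y_i=x_i^T\theta^*$. As in the clustering objectives of [1, 13], we take the scores as given, for example by a pilot model. They lie in a fixed compact interval $\Omega$.

**Definition 3 (Regular model).** A regular model is a continuous map $Q$ from $\Omega^k$ to positive semidefinite $k\times k$ matrices that respects permutations of the $k$ coordinates and satisfies $\mathbf 1^TQ(a\mathbf 1)\mathbf 1>0$ for all $a\in\Omega$. A bagging into bags of size $k$ has
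$$M(\mathcal B)=\sum_{B\in\mathcal B}X_B^T\,Q(\tilde y_B)\,X_B,\qquad \mathrm{err}(\mathcal B)=\operatorname{tr}\big(M(\mathcal B)^{-1}\big),$$
where $X_B$ and $\tilde y_B$ are the rows and scores of $B$.

**Theorem 5.** *For every regular model, bagging with bags of size $k$ is $\frac2{1-e^{-2}}$-approximable.*

The theorem covers the following cases.

- **MIR, aggregate-level loss.** A uniformly random label from $B$ has mean $s_B^T\theta^*/k$ and variance $v_B=\sigma^2+\operatorname{Var}_{i\in B}\tilde y_i$. Take $Q=\mathbf 1\mathbf 1^T/(k^2v_B)$. Then $\mathrm{err}$ is the exact mean squared error of regression on the bag centroids with weights $1/v_B$.
- **Fisher information.** Let $Q$ be the Fisher information of the bag-label about the scores. Then $\mathrm{err}$ is the Cramér–Rao bound for $\theta^*$. This includes MIR with Gaussian noise, and logistic regression where the bag-label is the mean, a random label, the majority or the OR.

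When all scores are zero, $Q$ is a multiple of $\mathbf 1\mathbf 1^T$ in these examples. So each of them is hard below $2$ by Theorem 1.

#### 1.2.5 $k$-means and large bags

As in [1], $k$-means refers to the squared-distance objective with clusters of size $k$. The label-agnostic heuristic of [1] applies it to the features, possibly after whitening.

**Proposition 6.** *For every even $k$ and every $c>0$ there is a dataset with $X^TX=nI$ and $\ell\log(2d)\le c$ on which the unique optimal $k$-means clustering has $\mathrm{err}=\infty$, while $OPT\le2\operatorname{tr}((X^TX)^{-1})$.*

Nevertheless, near-optimal bagging does reduce to $k$-means, if one clusters in several metrics and combines the results.

**Theorem 7.** *Let bags have size exactly $k$, where $k$ is part of the input, and assume (2). With probability at least $1/2$:*

*(a) the ratio $\frac2{1-e^{-2}}+\varepsilon$ is achieved in polynomial time with $O(k^3/\varepsilon^4)$ calls to an exact $k$-means oracle, each on a linear image of the dataset;*

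*(b) the ratio $6\sqrt k$ is achieved in polynomial time with no oracle.*

## 2 Utility analysis

Put $u_i=(X^TX)^{-1/2}x_i$, so that $\sum_iu_iu_i^T=I$ and $\|u_i\|^2\le\ell$. In this section $s_B$ and $M$ are computed from the $u_i$. The error is then
$$\Phi(M)=\operatorname{tr}(WM^{-1}),\qquad W=(X^TX)^{-1}.$$
The function $\Phi$ is convex, decreasing in the Loewner order, and satisfies $\Phi(aM)=\Phi(M)/a$. Matrix norms are operator norms. We take $\varepsilon\le1/10$ and prove ratios $r+O(\varepsilon)$.

We use two elementary facts. First, if $B$ is split into parts $P$ of size at least $L$, then by Cauchy–Schwarz
$$\sum_P\frac{s_Ps_P^T}{\kappa+|P|}\succeq\frac L{\kappa+L}\sum_P\frac{s_Ps_P^T}{|P|}\succeq\frac L{\kappa+L}\cdot\frac{s_Bs_B^T}{\kappa+|B|}. \tag{3}$$
*Splitting at $L$* means cutting every bag of size at least $2L$ into parts with sizes in $[L,2L)$. It adds at most $n/L$ bags.

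Second, let $B$ be a uniformly random $k$-subset of $V\subseteq[n]$, where $|V|\ge2k$. With $b=(k-1)/(|V|-1)\le1/2$,
$$\frac{|V|}k\,\mathbb E\,s_Bs_B^T=(1-b)\sum_{i\in V}u_iu_i^T+b\,s_Vs_V^T\succeq\frac12\sum_{i\in V}u_iu_i^T. \tag{4}$$

### 2.1 Rounding a fractional bagging

We work in a setting that covers all of our problems. Each instance has a *type*; for LLP there is only one type. The *template* $\tau$ of a bag is the multiset of its members' types. Some templates, all of size at most $K$, are *admissible*, and so are the bags that have them.

Each admissible template has a positive semidefinite matrix $Q_\tau$ indexed by its positions. This matrix is invariant under permuting positions of equal type, and its absolute row sums are at most $1$. In particular $Q_\tau\preceq I$. For LLP, $Q_\tau=\mathbf 1\mathbf 1^T/(\kappa+|B|)$.

For a bag $B$ with template $\tau$, let $U_B$ be the matrix with rows $u_i$, $i\in B$, and put $M(B)=U_B^TQ_\tau U_B$. Let $w_{B,i}$ be the row of $Q_\tau U_B$ belonging to $i$. Then
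$$M(B)=\sum_{i\in B}u_iw_{B,i}^T,\qquad\|w_{B,i}\|^2\le\ell,\qquad\sum_{i\in B}w_{B,i}w_{B,i}^T\preceq M(B)\preceq\sum_{i\in B}u_iu_i^T. \tag{5}$$

The *class* of a pair $(B,i)$ with $i\in B$ consists of the template of $B$ and the type of $i$. Let $J$ be the number of classes.

A *fractional bagging* gives weights $z_B\ge0$ to admissible bags so that $\sum_{B\ni i}z_B=1$ for every $i$. Its information is $M(z)=\sum_Bz_BM(B)\preceq I$. For a function $f$ on pairs, write
$$\langle f\rangle=\sum_Bz_B\sum_{i\in B}f(B,i).$$
Let $m_\tau$ be the total weight of bags with template $\tau$. Call $\tau$ *rare* if $m_\tau<C_0JK/\varepsilon^2$, where $C_0$ is a large absolute constant.

> **Algorithm 1: Rounding**
>
> **Input:** a fractional bagging $z$ and a horizon $T$.
>
> **Steps:**
> 1. Draw $B_1,B_2,\dots$ independently, with $B_t=B$ with probability $z_B/n$ and $B_t=\emptyset$ otherwise. Let $t(i)$ be the first $t$ with $i\in B_t$. The *piece* of $B_t$ is $P_t=\{i:t(i)=t\}$.
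> 2. For $t\le T$, each $i\in B_t\setminus P_t$ leaves a *hole* in $B_t$, with the class of $(B_t,i)$. Each $i$ with $t(i)>T$ is a *spare*, with the class of $(B_{t(i)},i)$.
> 3. Discard the bags with rare templates. In each remaining class, fill the holes by a uniformly random injection into the spares of that class. If there are too few spares, output nothing.
> 4. Output the filled bags with $t\le T$.

The output bags are disjoint, and filling a bag preserves its template.

**Theorem 8.** *Let $\rho=(1-e^{-2})/2$ and $T=\lfloor(1-\varepsilon)n\rfloor$. With probability at least $1/2$, the total information of the bags output by Algorithm 1 is at least $(1-2\varepsilon)\rho\,M(z)-\delta I$ in the Loewner order, where*
$$\delta=C\Big(\sqrt{J^3K\ell\log(2dJ)}+J^2K^2\ell/\varepsilon^2\Big)$$
*and $C$ is an absolute constant.*

The constant arises as follows. A bag drawn at time $xn$ keeps each member with probability about $e^{-x}$. Information is quadratic in the members, and $\int_0^1e^{-2x}dx=\rho$. We must show that this holds in every direction with good probability, and that the spares do not cancel it.

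Each instance lies in $B_t$ with probability $1/n$. Hence $\Pr[t(i)\ge t]=p_t:=(1-1/n)^{t-1}$. Independently of $t(i)$, the bag $B_{t(i)}$ equals $B\ni i$ with probability $z_B$. We will use
$$\rho_T:=\frac1n\sum_{t\le T}p_t^2=\frac{1-(1-1/n)^{2T}}{2-1/n}\in\Big[\frac{1-e^{-2T/n}}2,\,1\Big]. \tag{6}$$

We need two concentration inequalities for $d\times d$ matrices. Each bounds a deviation by $O\big(\sqrt{v\log(2d/\zeta)}+b\log(2d/\zeta)\big)$ with probability $1-\zeta$.

- **Matrix Freedman [24].** This applies to $\sum_tZ_t$, where the $Z_t$ are martingale differences with $\|Z_t\|\le b$, and both $\sum_t\mathbb E_{t-1}Z_tZ_t^T$ and $\sum_t\mathbb E_{t-1}Z_t^TZ_t$ have norm at most $v$ almost surely.
- **Combinatorial Bernstein [19, Corollary 10.3],** applied to centered Hermitian dilations. This applies to $\sum_hZ_{h,\pi(h)}$ minus its mean. Here $\pi$ is a uniform permutation of $[N]$, the $Z_{h,i}$ are fixed matrices of norm at most $b$, and both $\sum_{h,i}Z_{h,i}Z_{h,i}^T$ and $\sum_{h,i}Z_{h,i}^TZ_{h,i}$ have norm at most $Nv$.

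**Lemma 9.** *Let $a_t\in[0,1]$ and let $f$ be a function on pairs. The sum over first visits*
$$S(a,f)=\sum_ia_{t(i)}f(B_{t(i)},i)$$
*has mean $\frac1n\sum_ta_tp_t\langle f\rangle$, and satisfies the following.*

*(a) If $f$ is vector-valued, then $\mathbb E\|S-\mathbb ES\|^2\le4K\langle\|f\|^2\rangle$.*

*(b) Let $f(B,i)$ be $u_iw_{B,i}^T$ or $w_{B,i}w_{B,i}^T$. Let $a$ be nonincreasing and finitely supported, with $\sum_ta_t^2\le n$. If $K\ell\log(2d)\le1$, then $\|S-\mathbb ES\|=O(\sqrt{K\ell\log(2d)})$ with probability $0.99$.*

*If $a$ is finitely supported and $\sum_ta_t^2\le n$, the same bounds hold for the sum over all visits $S'(a,f)=\sum_ta_t\sum_{i\in B_t}f(B_t,i)$. Its mean is $\frac1n\sum_ta_t\langle f\rangle$.*

*Proof.* The means follow from the laws of $t(i)$ and $B_{t(i)}$. Let $\bar f_i=\sum_{B\ni i}z_Bf(B,i)$ and $\bar a_t=\mathbb E[a_{t(i)}\mid t(i)>t]$. Write $\mathbb E_t$ for expectation given $B_1,\dots,B_t$. Then
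$$\mathbb E_tS=\sum_{t(i)<t}a_{t(i)}f(B_{t(i)},i)+\sum_{t(i)\ge t}\bar a_t\bar f_i+D_t,\qquad D_t=\sum_{i\in P_t}\big(a_tf(B_t,i)-\bar a_t\bar f_i\big).$$
The first two sums are determined before time $t$. So the increments of the martingale $\mathbb E_tS$ are $D_t-\mathbb E_{t-1}D_t$. Centering only decreases second moments, and $D_t$ has at most $2K$ terms.

(a) Every instance lies in exactly one piece. Cauchy–Schwarz and Jensen's inequality give
$$\sum_t\mathbb E\|D_t\|^2\le2K\sum_i\big(\mathbb E\|f(B_{t(i)},i)\|^2+\|\bar f_i\|^2\big)\le4K\langle\|f\|^2\rangle .$$

(b) By (5), $\|f\|\le\ell$, and both $\langle ff^T\rangle$ and $\langle f^Tf\rangle$ are at most $\ell I$. Thus $\|D_t\|\le2K\ell$. Since $\bar a_t\le a_t$ and $P_t\subseteq B_t$,
$$\mathbb E_{t-1}D_tD_t^T\preceq\frac{2Ka_t^2}n\Big(\langle ff^T\rangle+\sum_i\bar f_i\bar f_i^T\Big)\preceq\frac{4K\ell a_t^2}nI .$$
The same holds for $D_t^TD_t$. Apply matrix Freedman with $b=v=4K\ell$.

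The terms of $S'$ are independent, and the same estimates apply with $D_t=a_t\sum_{i\in B_t}f(B_t,i)$. For (a) they give $\sum_t\mathbb E\|D_t\|^2\le\frac Kn\sum_ta_t^2\langle\|f\|^2\rangle$. ∎

*Proof (of Theorem 8).* We may assume $\delta<1$, since otherwise the claim is trivial. Then $n\ge1/\ell\ge1/\varepsilon$, so $T\ge(1-2\varepsilon)n$. By (6) and concavity, $\rho_T\ge(1-2\varepsilon)\rho$.

Rare templates contribute at most $J\cdot(C_0JK/\varepsilon^2)\cdot K\ell$ to $M(z)$ in norm. We charge this to $\delta$ and set $Q_\tau=0$ for them.

**Step 1: linearization.** Let $F_t$ be $U_{B_t}$ with the row at each hole replaced by the vector of its spare. Let $Q$ be the matrix of the template of $B_t$. Expanding $(F_t-p_tU_{B_t})^TQ(F_t-p_tU_{B_t})\succeq0$ gives
$$F_t^TQF_t\succeq p_tF_t^TQU_{B_t}+p_tU_{B_t}^TQF_t-p_t^2M(B_t).$$
Put $a_t=p_t\mathbb 1\{t\le T\}$. For the hole $h$ left by $i$ in $B_t$, put $v_h=p_tw_{B_t,i}$, and let $\pi(h)$ be the spare that fills it. Summing over $t\le T$ gives
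$$\sum_{t\le T}F_t^TQF_t\succeq(S_1+S_3)+(S_1+S_3)^T-S_2, \tag{7}$$
where
$$S_1=S(a,\,u_iw_{B,i}^T),\qquad S_2=S'(a^2,\,u_iw_{B,i}^T),\qquad S_3=\sum_hu_{\pi(h)}v_h^T .$$
Both $S_1$ and $S_2$ have mean $\rho_TM(z)$. By Lemma 9(b), with probability $0.98$,
$$S_1+S_1^T-S_2\succeq\rho_TM(z)-O\big(\sqrt{K\ell\log(2d)}\big)I,\qquad\|S_2\|\le2. \tag{8}$$
It remains to show that $S_3$ is close to a positive semidefinite matrix.

**Step 2: holes and spares.** Fix a class $c$ whose template $\tau$ is not rare, and let $\mathbb 1_c$ be its indicator on pairs. Put
$$n_c=\langle\mathbb 1_c\rangle\ge m_\tau,\qquad\mu_c=\langle u_i\mathbb 1_c\rangle/n_c,\qquad\omega_c=\langle w_{B,i}\mathbb 1_c\rangle .$$
Jensen's inequality and (5) give $n_c\mu_c\mu_c^T\preceq I$ and $\omega_c\omega_c^T/n_c\preceq I$. So $\|\mu_c\|\le n_c^{-1/2}$ and $\|\omega_c\|\le n_c^{1/2}$.

Let $H_c$ and $R_c$ be the holes and spares of class $c$. Holes correspond to the visits up to time $T$ that are not first visits. So a sum over holes has the form $S'-S$, and a sum over spares has the form $S$. With $\beta=\frac1n\sum_{t\le T}p_t(1-p_t)\in[0,1]$, Lemma 9 gives
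$$\mathbb E|R_c|=p_{T+1}n_c\ge n_c/e,\qquad\mathbb E|R_c|-\mathbb E|H_c|=(1-T/n)n_c\ge\varepsilon n_c,$$
$$\mathbb E\sum_{i\in R_c}(u_i-\mu_c)=0,\qquad\mathbb E\sum_{h\in H_c}v_h=\beta\omega_c .$$
By Lemma 9(a), the two counts have variance $O(Kn_c)$, and the two vector sums have mean squared deviation $O(K\ell n_c)$.

Put $\xi=\sqrt{JK\ell}\le1$. Apply Chebyshev's inequality and a union bound over the classes. With probability $0.9$, every count is within $O(\sqrt{JKn_c})$ of its mean, and every vector sum is within $O(\xi\sqrt{n_c})$ of its mean.

Since $n_c\ge C_0JK/\varepsilon^2$, we then have $|R_c|\ge\max(|H_c|,n_c/4)$, so all holes can be filled. The average of $u_i$ over $R_c$ is within $O(\xi/\sqrt{n_c})$ of $\mu_c$. Therefore
$$\Big\|\Big(\frac1{|R_c|}\sum_{i\in R_c}u_i\Big)\Big(\sum_{h\in H_c}v_h\Big)^T-\beta\mu_c\omega_c^T\Big\|=O(\xi). \tag{9}$$

**Step 3: the random injection.** Condition on draws for which (8) and (9) hold. Add dummy holes with $v_h=0$ until $|H_c|=|R_c|$, and put $Z_{h,i}=u_iv_h^T$. Class $c$ contributes $\sum_hZ_{h,\pi(h)}$ to $S_3$. The mean of this sum is the product in (9).

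We have $\|Z_{h,i}\|\le\ell$ and $\sum_iu_iu_i^T\preceq I$. By (5) and (8), also $\sum_hv_hv_h^T\preceq S_2\preceq2I$. So combinatorial Bernstein applies with $b=\ell$, $v=2\ell$ and $\zeta=1/(10J)$. Summing over classes, with probability $0.9$,
$$\Big\|S_3-\beta\sum_c\mu_c\omega_c^T\Big\|=O\Big(J\xi+J\sqrt{\ell\log(2dJ)}\Big). \tag{10}$$

**Step 4: positivity.** Fix a template $\tau$ that is not rare. Draw a bag $B$ of this template with probability $z_B/m_\tau$, and order its members at random within each type. The matrix $\bar U=\mathbb EU_B$ has the row $\mu_c$ at every position of class $c$. Hence the classes of $\tau$ satisfy
$$\sum_c\mu_c\omega_c^T=m_\tau\,\mathbb E\big[\bar U^TQ_\tau U_B\big]=m_\tau\bar U^TQ_\tau\bar U\succeq0 .$$
Combining this with (7), (8) and (10) proves the theorem. ∎

### 2.2 LLP, Bag-level loss

The following procedure turns a rounding bound into an approximation ratio. Let $\mathcal Z$ be a polytope of fractional baggings containing some $z^0$ with $M(z^0)\succeq\lambda I$. Put
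$$N(z)=(1-\varepsilon)M(z)+\tfrac{\varepsilon\lambda}2I .$$
Find $z\in\mathcal Z$ that minimizes $\Phi(N(z))$ within a factor $1+\varepsilon$. Then round $\hat z=(1-\varepsilon)z+\varepsilon z^0$.

The program has $n^{O(K)}$ variables, and $\frac{\varepsilon\lambda}2I\preceq N(z)\preceq I$ on $\mathcal Z$. So $\Phi(N(z))/\operatorname{tr}W$ is convex, at least $1$, and Lipschitz with a constant polynomial in $n^K$ and $1/(\varepsilon\lambda)$. The ellipsoid method therefore solves the program in time polynomial in these quantities.

**Lemma 10.** *Suppose rounding gives information at least $\rho'M(\hat z)-\delta I$, where $\rho'\ge1/4$ and $\delta\le\varepsilon\lambda/8$. Then the error is at most*
$$\frac{1+\varepsilon}{\rho'}\min_{z'\in\mathcal Z}\Phi(N(z'))\le\frac{1+\varepsilon}{(1-\varepsilon)\rho'}\min_{z'\in\mathcal Z}\Phi(M(z')).$$

*Proof.* We have $M(\hat z)\succeq N(z)+\frac{\varepsilon\lambda}2I$, so the information is at least $\rho'N(z)$. Also $N(z')\succeq(1-\varepsilon)M(z')$. ∎

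*Proof (of Theorem 1, algorithm).* For size exactly $k$, let all $k$-sets be admissible, so that $J=1$ and $K=k$. Let $\mathcal Z$ be the set of all fractional baggings, which includes the optimal bagging. Let $z^0$ be uniform on $k$-sets. By (4) we can take $\lambda=1/(2k)$.

Condition (2) gives $\delta\le\varepsilon\lambda/8$ in Theorem 8. We bag the unused instances arbitrarily, which only adds information. Lemma 10 gives the ratio $1/\rho+O(\varepsilon)$.

For size at least $k$, splitting at $k$ loses nothing, by (3). So we admit the sizes $k,\dots,2k-1$ and use the same $z^0$. We add the unused instances to one output bag. This loses at most $2k\ell I$ in information, which we absorb into $\delta$. ∎

*Proof (of Proposition 2).* Give $\theta^*$ the prior $\mathcal N(0,\nu I)$. The noise in each new bag is independent of the past, and the choice of bag depends on $\theta^*$ only through earlier observations. So the posterior is Gaussian with covariance $(M(\mathcal B)/\sigma^2+I/\nu)^{-1}$, with $M(\mathcal B)$ as in (1). The Bayes risk is at least the minimum of the trace of this matrix over the finitely many feasible baggings. Let $\nu\to\infty$. ∎

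### 2.3 Privacy and labeling budget

With no size constraint we need not fill holes, and we output the pieces themselves.

*Proof (of Theorem 3, algorithm).* Let $L=\max(1,\lceil\kappa/\varepsilon\rceil)$. Admit all sizes below $2L$, and let $\mathcal Z$ be the set of all fractional baggings. By (3), $\min_{\mathcal Z}\Phi(M(z))\le(1+\varepsilon)OPT$. Let $z^0$ be the bagging into singletons, so that $\lambda=1/(\kappa+1)$.

Run Step 1 of Algorithm 1 on $\hat z$, with $T=\lceil n\ln(1/\varepsilon)\rceil$. Output the nonempty pieces among $P_1,\dots,P_T$, and the remaining instances as singletons.

Let $F_t$ be $U_{B_t}$ with the rows outside $P_t$ set to zero. Then
$$M(P_t)=\frac{s_{P_t}s_{P_t}^T}{\kappa+|P_t|}\succeq\frac{s_{P_t}s_{P_t}^T}{\kappa+|B_t|}=F_t^TQF_t .$$
Now (7) holds with $S_3=0$, and the proof of (8) applies to every $T$ with no templates discarded. Since $\rho_T\ge(1-\varepsilon)/2$, Lemma 10 gives the ratio $2+O(\varepsilon)$. ∎

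*Proof (of Theorem 4, algorithm).* Let $m=n/k$ and $L=\lceil k/\varepsilon\rceil$. Admit all sizes below $2L$, and let $\mathcal Z$ be the set of fractional baggings with $\sum_Bz_B\le(1+\varepsilon)m$. Splitting the optimal bagging at $L$ shows that $\min_{\mathcal Z}\Phi(M(z))\le OPT$. Let $z^0$ be uniform on $k$-sets.

Run Step 1 on $\hat z$ with $T=\lfloor(1-3\varepsilon)n\rfloor$. Output the nonempty pieces up to time $T$, and one more bag holding the remaining instances. The number of nonempty draws is binomial with mean at most $(1-2\varepsilon)m$. Since $m\ge1/(k\ell)$ is large, this number is at most $m-1$ with probability $0.9$.

Here $w_{B,i}$ is the centroid $w$ of $B$. For every nonempty $P\subseteq B$, expanding $(s_P-|P|w)(s_P-|P|w)^T\succeq0$ gives
$$\frac{s_Ps_P^T}{|P|}\succeq\sum_{i\in P}\big(u_iw^T+wu_i^T-ww^T\big).$$
We have $\langle u_iw_{B,i}^T\rangle=\langle w_{B,i}w_{B,i}^T\rangle=M(\hat z)$. Apply Lemma 9(b) with $a_t=\mathbb 1\{t\le T\}$. With probability $0.98$ the information is at least
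$$(1-p_{T+1})M(\hat z)-O\big(\sqrt{K\ell\log(2d)}\big)I .$$
Since $1-p_{T+1}\ge1-1/e-O(\varepsilon)$, Lemma 10 finishes the proof. ∎

### 2.4 MIR and GLMs

*Proof (of Theorem 5).* Rescale $Q$ so that its absolute row sums are at most $1$. By symmetry, $\mathbf 1$ is an eigenvector of $Q(a\mathbf 1)$. By compactness there is $q_0>0$ with $Q(a\mathbf 1)\succeq q_0\mathbf 1\mathbf 1^T/k$ for all $a\in\Omega$. Put $\lambda=q_0/(8k)$.

Round the scores to a finite grid, fine enough that $Q$ changes by at most $\delta'=\varepsilon\lambda/16$ in norm. The grid points are the types, and all $k$-sets are admissible. The number $J$ of classes depends only on $Q$ and $\varepsilon$. Rounding the scores changes the information of any family of disjoint bags by at most $\delta'$ in norm.

We next find $z^0$ for the rounded model. For each type whose set $V$ of instances has $|V|\ge2k$, choose $\lfloor|V|/k\rfloor\ge|V|/(2k)$ disjoint $k$-subsets of $V$ uniformly at random. Bag all other instances arbitrarily. By (4), the average of these baggings has information at least $\frac{q_0}{4k}\sum u_iu_i^T$, summed over the instances of these types.

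Fewer than $2kJ$ instances are omitted from this sum. So for small $\ell$ the information is at least $\frac32\lambda I$. A semidefinite program therefore finds $z^0$ with information at least $\lambda I$.

Run the procedure of Section 2.2 on the rounded model. For small $\ell\log(2d)$ we have $\delta+\delta'\le\varepsilon\lambda/8$, so the first bound of Lemma 10 applies to the true information of the output. At the truly optimal bagging, $N$ is at least $1-\varepsilon$ times the true information, because $\delta'\le\varepsilon\lambda/2$. The ratio is $1/\rho+O(\varepsilon)$. ∎

## 3 Hardness

One reduction proves the hardness parts of Theorems 1, 3 and 4. We first build a hard covering problem whose sets are nearly disjoint. We then embed many copies of it in an isotropic dataset.

### 3.1 A covering problem

We use the following form of Label Cover [9, 23]. An instance is a simple biregular bipartite graph with alphabets $\Sigma_L,\Sigma_R$ and a map $\pi_e:\Sigma_L\to\Sigma_R$ on each edge. A labeling satisfies $e$ if $\pi_e$ maps the left label to the right label. For every $s>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most an $s$ fraction can. The degrees and alphabets depend only on $s$.

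**Lemma 11.** *For every $\eta>0$ there is $D$ such that, for every integer $g\ge1$, the following holds for some $q$. Consider families of $q$-sets in a ground set of size $mq$, where each element lies in at most $D$ sets and any two sets share at most $q/g$ elements. It is NP-hard to distinguish these cases.*

- *Yes: some $m$ sets partition the ground set.*
- *No: for every $j$, any $j$ sets cover at most a $1-e^{-j/m}+\eta$ fraction of the ground set.*

*Proof.* We first treat $g=1$, following [9]. Let $t_0=\ln(1/\eta)$. Choose an integer $h$ with $(1-1/h)^{ht}\ge e^{-t}-\eta/2$ for all $t\in[0,t_0]$. Then choose $\Lambda$ and $s$ with $ht_0/\Lambda+h^2\Lambda^2s\le\eta/2$.

An element is a tuple $(v,e_1,\dots,e_h,y)$. Here $v$ is a right vertex, the $e_j$ are edges at $v$ with repetition allowed, and $y$ is a map $\Sigma_R\to[h]$. For a left vertex $u$ and a label $a$, the set $S_{u,a}$ contains this element if, for some $j$, the edge $e_j$ has left endpoint $u$ and $y(\pi_{e_j}(a))=j$.

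Let $m$ be the number of left vertices, and let $\Delta_L,\Delta_R$ be the degrees. Every set has size $q=\Delta_L\Delta_R^{h-1}h^{|\Sigma_R|}$, and there are $mq$ elements. Each element lies in at most $D=h|\Sigma_L|$ sets. A labeling that satisfies all edges selects $m$ sets covering each element exactly once.

In the No case, take $tm$ sets. The claim is trivial for $t>t_0$, so assume $t\le t_0$. Let $A_u$ be the list of labels $a$ for which $S_{u,a}$ is taken. Choose $(v,e_1,\dots,e_h)$ uniformly, and let $u_j$ be the left endpoint of $e_j$. Then $\mathbb E|A_{u_j}|=t$.

Call this choice *bad* if some $|A_{u_j}|$ exceeds $\Lambda$, or if two of the $h$ projected lists $\pi_{e_j}(A_{u_j})$ intersect. The first event has probability at most $ht_0/\Lambda$.

For the second event, suppose the lists at two given indices both have size at most $\Lambda$ and have intersecting projections with probability $p$. Label each $u$ at random from $A_u$. Label each $v$ by projecting an independent random list element along a random edge. This satisfies at least a $p/\Lambda^2$ fraction of the edges in expectation, so $p\le\Lambda^2s$. Hence the choice is bad with probability at most $\eta/2$.

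For a choice that is not bad, at least a $(1-1/h)^{\sum_j|A_{u_j}|}$ fraction of the maps $y$ give uncovered elements. By Jensen's inequality, the uncovered fraction of the ground set is at least $(1-1/h)^{ht}-\eta/2\ge e^{-t}-\eta$.

For general $g$ we replicate this family. For each element $e$, give the sets $S\ni e$ distinct indices $\iota_e(S)\in[D]$. The new elements are the pairs $(e,f)$ with $f\in[g]^D$. The new sets are
$$(S,r)=\{(e,f):e\in S,\ f_{\iota_e(S)}=r\},\qquad r\in[g].$$
They have size $qg^{D-1}$, and two of them share at most $qg^{D-2}$ elements. Each element still lies in at most $D$ sets, and $m$ becomes $mg$. In the Yes case, take all replicas of the sets in the partition.

In the No case, suppose $j$ new sets are taken, including an $x_S$ fraction of the replicas of each $S$. The uncovered fraction is the average over $e$ of $\prod_{S\ni e}(1-x_S)$. This equals the expected uncovered fraction when each old set $S$ is taken independently with probability $x_S$. The expected number of old sets taken is $j/g$. By Jensen's inequality, the uncovered fraction is at least $e^{-j/(mg)}-\eta$. ∎

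### 3.2 The dataset

Fix a small $\eta$ with $1/\eta$ an integer, and put $\Gamma=2/\eta^2$. Apply Lemma 11 with $g\ge2D^3\Gamma/\eta^2$.

Let $d$ be an odd power of $2$ that is at least the number of sets and at least $(4D^2\Gamma/\eta)^2$. Identify the sets with distinct elements of the field $\mathbb F_d$. Let $v_e\in\{0,1\}^{\mathbb F_d}$ indicate the sets that contain $e$.

Let $\chi(x)=(-1)^{\operatorname{Tr}x}$. For $a,b\in\mathbb F_d$, define the orthogonal matrix
$$O_{a,b}(x,S)=d^{-1/2}\,\chi\big(ax^3+bx^5+S(x+b)\big),\qquad x,S\in\mathbb F_d .$$
The dataset has one row $O_{a,b}v_e$ for each element $e$ and each *copy* $(a,b)$. Multiplying all rows by $\sqrt d$ would make them integral. Put $N=d^2m$, so that $n=Nq$. The matrices have two properties.

First, different copies are nearly orthogonal. Weil's bound [18, Theorem 5.38] gives $|\sum_x\chi(f(x))|\le(\deg f-1)\sqrt d$ for polynomials $f$ of odd degree. So for $(a,b)\ne(a',b')$, every entry of $O_{a,b}^TO_{a',b'}$ has absolute value at most $4/\sqrt d$. Rows from different copies thus have inner product at most $4D^2/\sqrt d$ in absolute value.

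Second, for every $d\times d$ matrix $A$,
$$\sum_{a,b}O_{a,b}AO_{a,b}^T=d\operatorname{tr}(A)\,I. \tag{11}$$
To see this, consider $\sum_{a,b}O_{a,b}(x,S)O_{a,b}(x',S')$. The sum over $a$ vanishes unless $x^3=x'^3$. This forces $x=x'$, because $3\nmid d-1$. The sum over $b$ then vanishes unless $S=S'$, and in that case the total is $d$.

By (11), $X^TX=d\big(\sum_e\|v_e\|^2\big)I$, and so $\ell\le1/d$. Taking $d$ large enough gives $\ell\log(2d)\le c$.

Call a set of rows a *fragment* if it lies within one set in one copy.

**Lemma 12.** *Every bag $B$ with $|B|\le\Gamma q$ contains disjoint fragments $F$ such that*
$$\|s_B\|^2\le\sum_F|F|^2+3\eta q|B| .$$

*Proof.* Pairs of rows from different copies contribute at most $4D^2|B|^2/\sqrt d\le\eta q|B|$. The part $A$ of $B$ in one copy contributes $\sum_S|A\cap S|^2$, and $\sum_S|A\cap S|\le D|A|$.

Call $S$ *heavy* if $|A\cap S|>\eta q/D$. The other sets contribute at most $\eta q|A|$. There are at most $r=D^2\Gamma/\eta$ heavy sets.

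For heavy $S$, let $F_S$ be the part of $A\cap S$ that lies in no other heavy set. These fragments are disjoint, and $|A\cap S|-|F_S|\le rq/g$. Hence
$$\sum_{S\text{ heavy}}\big(|A\cap S|^2-|F_S|^2\big)\le\frac{2rq}g\,D|A|\le\eta q|A| .$$
Sum over the copies. ∎

**Lemma 13.** *In the No case, any $j$ disjoint fragments contain at most $(1-e^{-j/N}+\eta)n$ rows. Moreover, every family of disjoint fragments satisfies $\sum_F|F|^2\le(\frac12+2\eta)nq$.*

*Proof.* The first claim follows from Lemma 11 in each copy and the concavity of $1-e^{-t}$.

For the second, order the fragments by decreasing size. Put $f(t)=|F_{\lceil tN\rceil}|/q$, with $f=0$ after the last fragment. The first claim gives
$$\int_0^tf\le1-e^{-t}+\eta$$
at multiples of $1/N$. It holds for all $t$, because the left side is linear between these points and the right side is concave.

Any nonincreasing $\psi:(0,\infty)\to[0,1]$ that tends to $0$ is a mixture of indicators of intervals $(0,t]$, with total weight at most $1$. So $\int f\psi\le\int e^{-t}\psi+\eta$. Taking $\psi=f$ and then $\psi=e^{-t}$ gives
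$$\frac1{nq}\sum_F|F|^2=\int f^2\le\int e^{-t}f+\eta\le\int e^{-2t}+2\eta=\tfrac12+2\eta .\qquad∎$$

### 3.3 The gap

*Proof (of Theorems 1, 3 and 4, hardness).* Take $k=q$ for Theorems 1 and 4. Take $\kappa=q/\eta$ for Theorem 3.

In the Yes case, use the partition into sets in every copy. This gives $N=n/q$ bags of size $q$, so it is feasible in all the problems. Each bag has $\|s_B\|^2\ge q^2$, and so
$$\operatorname{tr}M\ge\frac{nq}{\kappa+q}.$$
By (11), $M$ is a multiple of $I$, so $\mathrm{err}=d^2/\operatorname{tr}M$.

Every bagging satisfies $\mathrm{err}\ge d^2/\operatorname{tr}M$. It therefore suffices to bound $\operatorname{tr}M$ in the No case.

*Size exactly $k$, or at least $k$.* Split at $q$, which does not decrease $M$. Lemmas 12 and 13 give
$$\operatorname{tr}M\le\frac1q\sum_B\|s_B\|^2\le\big(\tfrac12+5\eta\big)n .$$
The Yes value is at least $n$.

*Private bagging.* Split at $q/\eta^2$. By (3) this loses a factor of at most $1+\eta$, and all bags now have size below $\Gamma q$. So the original bagging has
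$$\operatorname{tr}M\le(1+\eta)\big(\tfrac12+5\eta\big)\frac{nq}\kappa .$$
The Yes value is at least $nq/((1+\eta)\kappa)$.

*Labeling budget.* Split at $q/\eta$. This does not decrease $M$, and leaves at most $(1+\eta)N$ bags. By Lemma 12, $\|s_B\|^2/|B|$ is at most $3\eta q$ plus the size of the largest fragment of $B$. Apply the first claim of Lemma 13 to these largest fragments:
$$\operatorname{tr}M\le\big(1-e^{-1-\eta}+\eta\big)n+3\eta(1+\eta)n .$$
The Yes value is at least $n$.

As $\eta\to0$, the three gaps tend to $2$, $2$ and $e/(e-1)$. ∎

## 4 $k$-means and large bags

### 4.1 Instance $k$-means

For bags of size $k$, the $k$-means cost is $\sum_i\|x_i\|^2-\frac1k\sum_B\|s_B\|^2$. So $k$-means maximizes $\operatorname{tr}M$, and this can leave a direction with no information.

*Proof (of Proposition 6).* Let $r>2k$ and $d=r+1$. Consider the $2r(r-1)$ vectors $a=\sqrt{r/2}\,(\pm e_i\pm e_j)\in\mathbb R^r$ with $i<j$. Each has squared norm $r$, and distinct ones have inner product at most $r/2$.

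For each $a$, the dataset has a *group* of $k$ rows. Half of them equal $(a,1)$ and half equal $(a,-1)$. Then $n=2kr(r-1)$, $X^TX=nI$ and $\ell=d/n$. So $\ell\log(2d)\to0$ as $r\to\infty$.

A group has $\|s_B\|^2=k^2r$. Any other $k$-set has at least $2(k-1)$ ordered pairs of rows from different groups, so
$$\|s_B\|^2\le k^2r-(k-1)r+k^2<k^2r .$$
The groups therefore form the unique optimal clustering. Every group sum has last coordinate $0$, so $M$ is singular.

Now keep one group from each pair $\{a,-a\}$. These give information $\frac n2I$ on the first $r$ coordinates. Pair up the other groups, and split each pair by the sign of the last coordinate. The two new bags have sums of the form $(b,k)$ and $(b,-k)$, so together they give information at least $2k\,e_de_d^T$. There are $n/(4k)$ such pairs. In total $M\succeq\frac n2I$. ∎

### 4.2 Large bags

We return to the notation of Section 2. With one template, Algorithm 1 needs only samples from the fractional bagging. Let $z^0$ be uniform on $k$-sets, so that $M(z^0)\succeq I/(2k)$.

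*Proof (of Theorem 7).* (a) Let $\mathcal Z$ be the convex hull of the baggings, and minimize $\Phi(N(z))$ by the Frank–Wolfe method. Each step asks for a bagging that maximizes
$$\operatorname{tr}\big(GM(\mathcal B)\big)=\frac1k\sum_B\|G^{1/2}s_B\|^2,\qquad G=N(z)^{-1}WN(z)^{-1}.$$
This is $k$-means on the points $G^{1/2}u_i$.

If the second derivative along every segment of $\mathcal Z$, parametrized by $[0,1]$, is at most $H$, then $r$ steps give additive error at most $2H/(r+2)$ [11]. Here $N\succeq\frac\varepsilon{4k}I$, and $N$ changes along a segment by a matrix $E$ of norm at most $1$. The second derivative is
$$2\operatorname{tr}\big(WN^{-1}EN^{-1}EN^{-1}\big)\le2(4k/\varepsilon)^3\operatorname{tr}W .$$
Since $\Phi(N)\ge\operatorname{tr}W$, a factor $1+\varepsilon$ is reached in $O(k^3/\varepsilon^4)$ steps. Apply Theorem 8 and Lemma 10.

(b) Let $U$ be the matrix with rows $u_i$. Let $A$ range over the positive semidefinite, doubly stochastic $n\times n$ matrices with entries at most $1/k$. The matrix that averages within the bags of a bagging $\mathcal B$ is feasible, and satisfies $U^TAU=M(\mathcal B)$.

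Each column of $kA$ lies in $[0,1]^n$ and sums to $k$. So it is the vector of marginals of a distribution on $k$-sets, which can be sampled efficiently by systematic sampling [17]. Giving each of these $n$ distributions total weight $1/k$ defines a fractional bagging $z^A$.

Put $b=1/(2\sqrt k)$. Jensen's inequality and $(A-bI)^2\succeq0$ give
$$M(z^A)\succeq U^TA^2U\succeq2b\,U^TAU-\tfrac1{4k}I .$$
Let $N_A=b\,U^TAU+\frac1{16k}I$. Then $\hat z=(z^A+z^0)/2$ satisfies $M(\hat z)\succeq N_A+\frac1{16k}I$.

Minimize $\Phi(N_A)$ within a factor $1.01$, and round $\hat z$ by Theorem 8 with $\varepsilon=1/10$. By (2), the resulting information is at least $0.8\rho\,N_A$. The ratio is at most $1.01/(0.8\rho b)<6\sqrt k$. ∎

## 5 Conclusion

On every dataset of small leverage, the best bagging can be approximated within an absolute constant. The best constant is $2$ under label privacy and $e/(e-1)$ under a labeling budget, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

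For a prescribed bag size we have not closed the gap between $2$ and $2/(1-e^{-2})$. The loss comes from the late pieces, which Algorithm 1 breaks up to fill holes. Packing them intact would give $2$. We also do not know whether the ratio $O(\sqrt k)$ can be improved in time polynomial in $k$, or what is possible without a bound on leverage. Finally, the instance-level losses of [1, 13] give biased estimators and are not covered by our analysis.
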